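\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Calibration Bounds for the SPO+ Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In predict-then-optimize learning, a model forecasts the cost vector of an optimization problem and is judged by the regret, or SPO loss, of the resulting decision. Training often uses the convex SPO+ surrogate. Liu and Grigas proved a quadratic lower bound on its calibration function over a polytope, for symmetric cost distributions that dominate a multiple of a Gaussian. Their constant decays exponentially in the dimension and in the squared signal-to-noise ratio. We determine the exact leading constant for every polytope and prove that it stays positive when the restriction on the signal-to-noise ratio is removed. It has order $\sqrt{\log d}/d$ for classification with $d$ classes and order $1/d$ for the cube. We also give explicit bounds that cover bounded noise, and we find the optimal worst-case power of the width-to-diameter ratio. For strongly convex level sets, we prove linear calibration without rotational symmetry. With rotational symmetry, we obtain the optimal order of dependence on the noise level.
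\end{abstract}

\section{Introduction}

Many decisions have to be made before their costs are known. A driver chooses a route before seeing travel times, and an investor chooses a portfolio before seeing returns. The \emph{predict-then-optimize} approach estimates such costs from features and optimizes as if the estimates were correct.

We consider linear objectives over a known compact convex set. For this setting, Elmachtoub and Grigas \cite{EG} introduced the SPO loss, which is the regret of the induced decision, and its convex surrogate SPO+. The calibration function $\hat\delta(\epsilon)$ measures how much surrogate risk must accompany a regret of $\epsilon$. Liu and Grigas \cite{LG} bounded it below by a multiple of $\min\{\epsilon^2,\epsilon\}$ on polytopes and by a multiple of $\epsilon$ on strongly convex level sets. Their polyhedral theorem assumes that the mean cost is at most $\beta$ times the noise level. Its constant contains $e^{-3\beta^2/2}$, so the guarantee disappears as the noise around a fixed nonzero mean vanishes. The constant is also exponentially small in the dimension for every polytope.

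Our aim is to find the true size of the calibration function. Theorem~\ref{thm:main}, the main result, identifies $\lim_{\epsilon\downarrow0}\hat\delta(\epsilon)/\epsilon^2$ for every polytope and shows that quadratic calibration holds even for $\beta=\infty$. Theorem~\ref{thm:angle} gives an explicit bound for arbitrary means that also allows bounded noise. Theorem~\ref{thm:width} improves the bound of \cite{LG} in its own parameters, for all of their values, and has the optimal power of the width-to-diameter ratio. Theorem~\ref{thm:diam} shows that the worst-case order is $\epsilon^d$ if only the diameter is known. Theorem~\ref{thm:strong} strengthens the result for level sets.

Calibration functions come from the theory of classification \cite{BJM,St}, and their dependence on the number of outputs is studied in \cite{OBL}. Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HK} treat least squares and the one-dimensional SPO+ loss. The bounds of \cite{LG} were applied to dependent data in \cite{LXHF}, and we know of no later improvement of them. Xu et al.\ \cite{Xu} prove local quadratic growth of the SPO+ risk in the prediction error when the cost distribution has enough mass near decision boundaries. Such growth cannot be uniform over all means, so we compare with the regret directly. Ziliaskopoulos et al.\ \cite{ZVS} describe the curvature of population regret by a measure on the walls of the normal fan. The same measure appears in \eqref{eq:walls}. Gaussian smoothing of the optimal value is standard for perturbed optimizers \cite{Be}.

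\paragraph{Notation.}
We take $d\ge2$. The Euclidean norm is $\|\cdot\|$, and $\|w\|_A=\sqrt{w^TAw}$. The vector $Z$ is standard Gaussian in $\R^d$ with density $\phi_d$, and $\chi$ is the length of a standard Gaussian vector in $\R^{d-1}$. The width function of $S$ is $\omega(u)=\max_{w,w'\in S}u^T(w-w')$. Its maximum over unit vectors is the diameter $D_S$, and its minimum is the width $d_S$.

\section{Predict-then-optimize framework and preliminaries}

Let $S\subset\R^d$ be compact and convex, with more than one point. Put $W^*(c)=\arg\min_{w\in S}c^Tw$ and fix any measurable selection $w^*(c)\in W^*(c)$. A prediction $\hat c$ of the cost $c$ incurs the losses
\begin{align*}
\ell_{\rm SPO}(\hat c,c)&=c^Tw^*(\hat c)-c^Tw^*(c),\\
\ell_{\rm SPO+}(\hat c,c)&=\max_{w\in S}(c-2\hat c)^Tw+(2\hat c-c)^Tw^*(c).
\end{align*}
Let $c$ have an integrable law $\bbP$ with mean $\bar c$. We write $\cE(\hat c)$ and $\cE_+(\hat c)$ for the expected SPO and SPO+ losses minus their infima over predictions. The law is \emph{symmetric} if $2\bar c-c$ also has law $\bbP$. In that case, with $\Delta=\hat c-\bar c$,
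\begin{equation}\label{eq:excess}
\cE(\hat c)=\bar c^T(w^*(\hat c)-w^*(\bar c)),\qquad
\cE_+(\hat c)=\E\big[(c+2\Delta)^T(w^*(c)-w^*(c+2\Delta))\big].
\end{equation}
The second identity is from \cite{EG}. Its short derivation is recalled in Appendix~\ref{app:tools}.

\paragraph{From calibration to risk bounds.}

\begin{definition}
The calibration function of a law $\bbP$ is $\hat\delta(\epsilon;\bbP)=\inf\{\cE_+(\hat c):\cE(\hat c)\ge\epsilon\}$. For a class of laws, $\hat\delta(\epsilon;\cP)=\inf_{\bbP\in\cP}\hat\delta(\epsilon;\bbP)$.
\end{definition}

Consider a joint distribution of features $x$ and integrable costs $c$ whose conditional cost laws all lie in $\cP$. Let $\cE(g)$ and $\cE_+(g)$ be the excess risks of a predictor $g$, that is, the averages over $x$ of the conditional excess risks of $g(x)$. If $\hat\delta(\epsilon;\cP)\ge\min\{a\epsilon^2,b\epsilon\}$ for all $\epsilon>0$, then Jensen's inequality gives
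\begin{equation}\label{eq:transfer}
\cE(g)\le\sqrt{\cE_+(g)/a}+\cE_+(g)/b .
\end{equation}

\section{Calibration and risk bounds for polyhedral sets}\label{sec:poly}

Let $M>0$, $\alpha\in(0,1]$ and $\beta\in(0,\infty]$. The class $\cP_{M,\alpha,\beta}$ consists of the symmetric laws for which some $\sigma\in(0,M]$ satisfies
\[
\bbP\ge\alpha\,\mathcal N(\bar c,\sigma^2I)\qquad\text{and}\qquad\|\bar c\|\le\beta\sigma .
\]
The definition in \cite{LG} also requires a continuous law. Our results hold under either convention, because the lower bounds do not use continuity and the upper bounds use Gaussian mixtures. For a polytope and finite $\beta$, Theorem~2 of \cite{LG} states that
\begin{equation}\label{eq:LG}
\hat\delta(\epsilon;\cP_{M,\alpha,\beta})\ge
\frac{\alpha\,(1+2\sqrt3D_S/d_S)^{1-d}}{4\sqrt{2\pi}\,e^{3(1+\beta^2)/2}}
\min\Big\{\frac{\epsilon^2}{D_SM},\epsilon\Big\}.
\end{equation}

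To state the exact constant, let $H(y)$ be the Hessian of the smooth convex function $F(y)=-\E\min_{w\in S}(y+Z)^Tw$, and define
\[
\Lambda_{S,\beta}=\inf\big\{u^TH(y)u:\ \|y\|\le\beta,\ \ p,q\in W^*(y),\ \ u^T(q-p)=1\big\}.
\]

\begin{theorem}\label{thm:main}
Let $S$ be a polytope, not necessarily full-dimensional, and let $\beta\in(0,\infty]$. Then $\Lambda_{S,\beta}\ge\Lambda_{S,\infty}>0$ and
\[
\lim_{\epsilon\downarrow0}\frac{\hat\delta(\epsilon;\cP_{M,\alpha,\beta})}{\epsilon^2}=\frac{2\alpha\Lambda_{S,\beta}}{M}.
\]
Moreover, for each $\lambda\in(0,\Lambda_{S,\beta})$ there is $\tau=\tau(S,\beta,\lambda)>0$ such that
\[
\hat\delta(\epsilon;\cP_{M,\alpha,\beta})\ge\alpha\min\{2\lambda\epsilon^2/M,\ \tau\epsilon\}\qquad\text{for all }M,\alpha,\epsilon .
\]
\end{theorem}

The matrix $H(y)$ tends to zero as $y$ moves deep into the region where one vertex is optimal. This does no harm, because a prediction with positive regret has to cross a tie between decisions. Only the curvature at ties, in directions that break them, enters $\Lambda_{S,\beta}$.

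The next bound is fully explicit and holds for a larger class. Let $\cQ_{M,\alpha}$ consist of the symmetric laws that dominate $\alpha\varphi(c-\bar c)\,dc$ for some rotation-invariant log-concave probability density $\varphi$ with coordinate variance at most $M^2$. This class contains $\cP_{M,\alpha,\infty}$. Since $\varphi$ may be uniform on a ball, it also contains laws of bounded positive costs. The bounded-set variant in \cite[Theorem~5]{LG} excludes such laws, as it needs positive density around the origin.

The \emph{external angle} of a face is the fraction of the unit sphere, in the span of its normal cone, that lies in that cone. Let $\gamma_0$ and $\gamma_1$ be the smallest external angles of a vertex and of an edge of $S$. Let $\kappa_S$ be the least number such that, at each vertex $q$,
\[
S-q\subseteq\kappa_S\conv\big(\{0\}\cup\{q'-q:q'\text{ is a vertex adjacent to }q\}\big).
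\]
Simplices have $\kappa_S=1$. A $0/1$ polytope has $\kappa_S\le d$: reflect coordinates so that $q=0$, write a point as a nonnegative combination of the edges at $0$, and sum its coordinates.

\begin{theorem}\label{thm:angle}
For every polytope $S$ and every $\epsilon>0$,
\[
\hat\delta(\epsilon;\cQ_{M,\alpha})\ge\alpha\min\Big\{\frac{\gamma_1\epsilon^2}{10\kappa_S^2D_SM},\ \frac{\gamma_0\epsilon}{3\kappa_S}\Big\}.
\]
\end{theorem}

The following examples hold for every $\beta\in(0,\infty]$. They show that the dependence on dimension differs greatly between problems.

\begin{example}[Classification]\label{ex:simplex}
For the unit simplex in $\R^d$,
\[
2\Lambda_{S,\beta}=\frac{\E\max_iZ_i}{d-1}=(1+o(1))\frac{\sqrt{2\log d}}{d}.
\]
Also $\hat\delta(\epsilon;\cQ_{M,\alpha})\ge\alpha\min\{\epsilon^2/(8d^2M),\epsilon/(3d)\}$ for all $\epsilon$. The constant in \eqref{eq:LG}, applied within the affine hull, is $d^{-\Theta(d)}$ for fixed $\beta$.
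\end{example}

\begin{example}[Boxes and rankings]\label{ex:zono}
Let $S$ be a Minkowski sum of segments of total length $\ell_S$, such as a box or a permutohedron. Then
\[
\hat\delta(\epsilon;\cP_{M,\alpha,\beta})\ge\frac\alpha3\min\Big\{\frac{\epsilon^2}{\ell_SM},\epsilon\Big\},
\qquad 2\Lambda_{S,\beta}\le\frac{\sqrt{\pi/2}}{\ell_S}.
\]
The lower bound is therefore within a factor $4$ of the truth for small $\epsilon$. For the unit cube $\ell_S=d$, whereas \eqref{eq:LG} contains $(1+2\sqrt{3d})^{1-d}$.
\end{example}

\begin{example}[Shortest paths]\label{ex:path}
Join a source to a sink by one direct arc and by a chain of $k$ pairs of parallel arcs. The path polytope has $\Lambda_{S,\beta}\le e^{-\Omega(k)}$. Exponential decay thus occurs in a basic application.
\end{example}

We now return to bounds that use only the parameters of \eqref{eq:LG}.

\begin{theorem}\label{thm:width}
Let $S$ be any compact convex set with $\rho:=d_S/D_S>0$, and let $\beta<\infty$. For all $\epsilon>0$,
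\[
\hat\delta(\epsilon;\cP_{M,\alpha,\beta})\ge
\frac{\alpha\rho^{d-2}}{26d}\,e^{-\beta^2/2-\beta\sqrt{d-1}}
\min\Big\{\frac{\epsilon^2}{D_SM},\ \frac{\rho\,\epsilon}{\beta+\sqrt{d-1}}\Big\}.
\]
This exceeds the right side of \eqref{eq:LG} by a factor of at least $0.86\cdot2.69^{d-1}/(d\sqrt{d-1})>1$.
\end{theorem}

\begin{proposition}\label{prop:tight}
(a) For every $d$ and $\rho_0\in(0,1]$, there are polytopes with $\rho$ arbitrarily close to $\rho_0$ and $2\Lambda_{S,\beta}\le\rho^{d-2}/D_S$ for all $\beta$.

(b) For every $\gamma<1/2$ there are a dimension $d$ and polytopes $S_\beta\subset\R^d$, with diameters and widths bounded away from $0$ and $\infty$, such that $e^{\gamma\beta^2}\Lambda_{S_\beta,\beta}\to0$ as $\beta\to\infty$.
\end{proposition}

So the factor $\rho^{d-2}$ and the coefficient $1/2$ of $\beta^2$ are both optimal. Part (b) also explains why Theorems~\ref{thm:main} and~\ref{thm:angle} need finer information than diameter and width to remove $\beta$. Example~B.1 of \cite{LG} describes \eqref{eq:LG} as tight up to a constant. By Theorem~\ref{thm:width}, such a constant would have to depend on each of $d$, $\rho$ and $\beta$.

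If neither the width nor the mean is controlled, calibration remains uniform but its order changes.

\begin{theorem}\label{thm:diam}
Let $d\ge3$, $D>0$ and $\Psi(\epsilon)=\E(\epsilon-DM\chi)_+$. Taking the infimum over compact convex sets of diameter $D$, we have
\[
\frac\alpha8\Psi(\epsilon)\le\inf_S\hat\delta(\epsilon;\cP_{M,\alpha,\infty})\le\alpha\Psi(2\epsilon)\qquad\text{for all }\epsilon>0 .
\]
In particular, the infimum has order $\epsilon^d$ as $\epsilon\downarrow0$.
\end{theorem}

The quadratic bounds translate into risk bounds through \eqref{eq:transfer}. We record the one that follows from Theorem~\ref{thm:angle}.

\begin{corollary}
If $S$ is a polytope and the conditional cost laws lie in $\cQ_{M,\alpha}$, then every predictor $g$ satisfies
\[
\cE(g)\le\kappa_S\sqrt{\frac{10D_SM\,\cE_+(g)}{\alpha\gamma_1}}+\frac{3\kappa_S\,\cE_+(g)}{\alpha\gamma_0}.
\]
\end{corollary}

\section{Calibration and risk bounds for strongly convex level sets}\label{sec:strong}

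We use the geometric hypothesis of Theorem~3 of \cite{LG}.

\begin{assumption}\label{as:strong}
For a positive definite matrix $A$, the function $f:\R^d\to\R$ is $\mu$-strongly convex and $L$-smooth in $\|\cdot\|_A$, and $S=\{w:f(w)\le r\}$ with $r>\min f$.
\end{assumption}

In this section, lengths, angles and rotations of cost vectors refer to the inner product given by $A^{-1}$. Liu and Grigas consider densities that are invariant under rotations about $\bar c$. Their class $\cP_{\beta,A}$ requires $\E\|c-\bar c\|^2\le\beta^2\|\bar c\|^2$, and their class $\cP_{\alpha,\beta,A}$ requires $\bbP(\|c-\bar c\|\le\beta\|\bar c\|)\ge\alpha$. They obtain the lower bound
\[
\frac{(\mu/L)^{9/2}}{4(1+\beta^2)}\,\epsilon
\]
for the first class, and $\alpha$ times this for the second.

For a symmetric law, let $\vartheta$ be the angle between $c$ and its mirror image $2\bar c-c$. Set $\vartheta=\pi$ if either vector is zero.

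\begin{theorem}\label{thm:strong}
Suppose Assumption~\ref{as:strong} holds, and let $\epsilon>0$.

(a) Every symmetric law satisfies
\[
\hat\delta(\epsilon;\bbP)\ge\frac{(\mu/L)^{3/2}}{32}\,\E\big[\cos^3(\vartheta/2)\big]\,\epsilon
\ge\frac{(\mu/L)^{3/2}}{91}\,\bbP\big(\|c-\bar c\|<\|\bar c\|\big)\,\epsilon .
\]

(b) We have
\[
\hat\delta(\epsilon;\cP_{\beta,A})\ge\frac{d-1}{d}\,\frac{(\mu/L)^{3/2}}{\sqrt{1+\beta^2}}\,\epsilon ,
\]
and $\alpha$ times this bound holds for $\cP_{\alpha,\beta,A}$.

(c) If $\mu=L$ and $\beta>1$, then $\hat\delta(\epsilon;\cP_{\beta,A})\le\frac{d-1}{d}\frac{\epsilon}{\beta-1}$.
\end{theorem}

The first constant in (a) is positive for every symmetric density with nonzero mean, because $\vartheta=\pi$ forces $c\in\R\bar c$. The probability in (a) is a multivariate version of the one-dimensional margin in \cite{HK}. By (c), the first bound in (b) is asymptotically exact for ellipsoids as $\beta\to\infty$. The lower bounds are linear, so they carry over to excess risks with the same constants.

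\section{Conclusions and future directions}

On every polytope, SPO+ is quadratically calibrated uniformly over the mean cost, and the exact constant is the least smoothed curvature across a tie. On smooth strongly convex level sets, linear calibration does not require rotational symmetry. We have not determined whether the factors $1/d$ and $e^{-\beta\sqrt{d-1}}$ in Theorem~\ref{thm:width}, or the power $3/2$ in Theorem~\ref{thm:strong}, are optimal. We have also not treated level sets on constrained domains, or the rate in the sample size of empirical SPO+ minimization. It would be useful to compute $\Lambda_{S,\infty}$ for assignment and spanning tree polytopes.

\appendix

\section{Second differences and reduction to Gaussian noise}\label{app:tools}

It is convenient to maximize. Put $K=-S$, $h(y)=\max_{q\in K}y^Tq$ and $v(y)=-w^*(y)$, so that $F(y)=\E h(y+Z)$. For $q\in K$ let $g_q(y)=h(y)-y^Tq$. We call $q$ \emph{optimal for $y$} if $g_q(y)=0$.

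We have $\ell_{\rm SPO+}(\hat c,c)=h(2\hat c-c)-(2\hat c-c)^Tv(c)$. Under symmetry, $2\hat c-c$ has the law of $c+2\Delta$. Hence $\E[\ell_{\rm SPO+}(\hat c,c)-\ell_{\rm SPO+}(\bar c,c)]=\E B(c)$, where
\[
B(c)=h(c+2\Delta)-h(c)-2\Delta^Tv(c)=g_{v(c)}(c+2\Delta)\ge0 .
\]
This proves the second identity in \eqref{eq:excess}. For standard Gaussian noise, Taylor's formula gives
\begin{equation}\label{eq:J}
J(\bar c,\Delta):=\E B(\bar c+Z)=F(\bar c+2\Delta)-F(\bar c)-2\Delta^T\nabla F(\bar c)
=\int_0^2(2-s)\Delta^TH(\bar c+s\Delta)\Delta\,ds .
\end{equation}
Gaussian integration by parts gives $H(y)=\E[v(y+Z)Z^T]$, so $\tr H(0)=\E h(Z)=\frac12\E\omega(Z)$.

Call $(\bar c,\Delta)$ \emph{$\epsilon$-bad} if some $q$ optimal for $\hat c=\bar c+\Delta$ has $g_q(\bar c)\ge\epsilon$. If $p$ is optimal for $\bar c$, then
\begin{equation}\label{eq:bad}
\epsilon\le\bar c^T(p-q)\le\Delta^T(q-p)\le\omega(\Delta).
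\end{equation}
When $K$ is a polytope, $p$ and $q$ can be chosen to be vertices.

\begin{lemma}\label{lem:diff}
Let $G_\Delta(y)=h(y+\Delta)+h(y-\Delta)-2h(y)\ge0$.

(i) $B(c)\ge G_\Delta(c+\Delta)$. If $q$ is optimal for $y$, then $G_\Delta(y)=g_q(y-\Delta)+g_q(y+\Delta)$.

(ii) If $\xi$ and $-\xi$ have the same law, then $\E G_\Delta(y+\xi)\ge\E(G_\Delta(y)-\omega(\xi))_+$.

Consequently, an $\epsilon$-bad pair has $G_\Delta(\hat c)\ge\epsilon$ and
\begin{equation}\label{eq:small}
J(\bar c,\Delta)\ge\E(G_\Delta(\hat c)-\omega(Z))_+\ge\E(\epsilon-\omega(Z))_+ .
\end{equation}
\end{lemma}

\begin{proof}
The inequality in (i) follows from $\Delta^Tv(c)\le h(c+\Delta)-h(c)$, and the identity follows from $h(y)=y^Tq$. For (ii), convexity gives $h(y\pm\Delta+\xi)+h(y\pm\Delta-\xi)\ge2h(y\pm\Delta)$. Subadditivity gives $h(y+\xi)+h(y-\xi)\le2h(y)+\omega(\xi)$. So the average of $G_\Delta(y+\xi)$ and $G_\Delta(y-\xi)$ is at least $G_\Delta(y)-\omega(\xi)$. It is also nonnegative.
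\end{proof}

\begin{lemma}\label{lem:reduce}
(i) Let $\psi(\epsilon)/\epsilon$ be nondecreasing. Suppose that $J\ge\psi(\epsilon)$ for all $\epsilon>0$ and all $\epsilon$-bad pairs with $\|\bar c\|\le\beta$. Then $\hat\delta(\epsilon;\cP_{M,\alpha,\beta})\ge\alpha M\psi(\epsilon/M)$.

(ii) Suppose that $\|\bar c\|\le\beta$ and that $g_q(\bar c)\ge\epsilon$ for every $q$ optimal for $\bar c+\Delta$. Then $\hat\delta(M\epsilon;\cP_{M,\alpha,\beta})\le\alpha MJ(\bar c,\Delta)$.
\end{lemma}

\begin{proof}
(i) Let $\cE(\hat c)\ge\epsilon$. Since $B\ge0$ and $h$ is homogeneous,
\[
\cE_+(\hat c)\ge\alpha\sigma J(\bar c/\sigma,\Delta/\sigma)\ge\alpha\sigma\psi(\epsilon/\sigma)\ge\alpha M\psi(\epsilon/M).
\]
(ii) By scaling, take $M=1$. Choose $n$ such that $h$ is differentiable at $n$ and at $-n$, and use the law
\[
\alpha\mathcal N(\bar c,I)+\tfrac{1-\alpha}2\mathcal N(\bar c+Tn,I)+\tfrac{1-\alpha}2\mathcal N(\bar c-Tn,I).
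\]
We have $0\le B(c)\le2\Delta^T(v(c+2\Delta)-v(c))$, and $v(y\pm Tn)\to v(\pm n)$ for each $y$ as $T\to\infty$. By bounded convergence, the contribution of the last two components tends to zero.
\end{proof}

For statements about $\cP_{M,\alpha,\beta}$ it therefore suffices to estimate $J$, with $M=\alpha=1$.

\section{Proofs and technical details for Section~\ref{sec:poly}}

\subsection{Proof of Theorem~\ref{thm:main}}

Translating $K$ changes neither the gaps nor $H$. If $K$ lies in a subspace, these quantities depend only on projections onto that subspace, and projection does not increase norms. We may thus assume that $K$ is full-dimensional.

Let $N_q$ be the normal cone at a vertex $q$. For each edge, let $a$ be the difference of its endpoints and $N_a\subset a^\perp$ its normal cone. Parallel edges are counted separately. The gradient of the piecewise linear function $h$ jumps by $a$ across the wall $N_a$. Convolving its distributional Hessian with $\phi_d$ gives
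\begin{equation}\label{eq:walls}
H(y)=\sum_ak_a(y)\,aa^T,\qquad k_a(y)=\frac1{\|a\|}\int_{N_a}\phi_d(z-y)\,dz ,
\end{equation}
where $dz$ is Lebesgue measure on $a^\perp$. Each $k_a$ is positive. It is bounded and Lipschitz on $\R^d$, because the integrals of $\phi_d$ and $\|\nabla\phi_d\|$ over hyperplanes are uniformly bounded. Since the edges span the space, $H(y)\succ0$.

\emph{Step 1: positivity.}
Let $p,q$ be optimal for $y$, with $u^T(q-p)=1$. The graph of the optimal face is connected, so one of its edges has $|u^Ta|\ge1/N$, where $N$ is the number of edges of $K$. For this edge $y\in N_a$. As $N_a$ is a convex cone, $N_a-y\supseteq N_a$, and so $k_a(y)\ge k_a(0)$. Hence $\Lambda_{S,\infty}\ge\min_ak_a(0)/N^2>0$.

\emph{Step 2: near ties.}
Fix $\lambda\in(0,\Lambda_{S,\beta})$. We claim that some $t>0$ has the following property for all vertices $p\ne q$:
\begin{equation}\label{eq:near}
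\|y\|\le\beta+t,\quad g_p(y),g_q(y)\le2t
\quad\Longrightarrow\quad H(y)\succeq\lambda(q-p)(q-p)^T .
\end{equation}
For nonnegative edge weights $k$, put $C(k)=\inf\{\sum_ak_a(u^Ta)^2:u^T(q-p)=1\}$. As an infimum of linear functions, $C$ is upper semicontinuous. It is also monotone and homogeneous. If $k^{(j)}\to k$ and $\eta\in(0,1)$, then eventually $k^{(j)}\ge(1-\eta)k$, so $C$ is lower semicontinuous too. Thus $C$ is uniformly continuous on bounded sets, and $y\mapsto C(k(y))$ is uniformly continuous on all of $\R^d$.

Hoffman's bound \cite{Ho} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Here it gives
\[
\operatorname{dist}(y,N_p\cap N_q)\le C_K\max\{g_p(y),g_q(y)\}.
\]
Given $y$ as in \eqref{eq:near}, project it onto the cone $N_p\cap N_q$, which does not increase its norm. Then shrink it, if necessary, to norm $\beta$. The resulting point $y_0$ satisfies $\|y-y_0\|\le(2C_K+1)t$ and $C(k(y_0))\ge\Lambda_{S,\beta}$. There are finitely many pairs $p,q$, so uniform continuity proves \eqref{eq:near} for small $t$.

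\emph{Step 3: the lower bound.}
Take an $\epsilon$-bad pair with $\|\bar c\|\le\beta$. If $G_\Delta(\hat c)>t$, then $J\ge\E(t-\omega(Z))_+>0$ by \eqref{eq:small}. If $\beta<\infty$ and $2\|\Delta\|>t$, then \eqref{eq:J} gives $J\ge c_0t^2/2$, where $c_0>0$ is the least eigenvalue of $H$ on the ball of radius $\beta+t$. In both cases $J\ge\eta_0$ for a constant $\eta_0=\eta_0(S,\beta,\lambda)>0$.

Suppose neither case occurs. Let $p,q$ be vertices as in \eqref{eq:bad}, and put $b=\Delta^T(q-p)\ge\epsilon$ and $y_s=\bar c+s\Delta$. For $s\in[0,2]$ we have $\|y_s\|\le\beta+t$. Convexity and Lemma~\ref{lem:diff}(i) give $g_q(y_s)\le G_\Delta(\hat c)\le t$. Since $\bar c^T(q-p)\le0$,
\[
g_p(y_s)=g_q(y_s)+y_s^T(q-p)\le t+sb .
\]
Thus \eqref{eq:near} applies for $0\le s\le s_0:=\min\{2,t/b\}$, and
\[
J\ge\lambda b^2\int_0^{s_0}(2-s)\,ds\ge\lambda b^2s_0\ge\min\{2\lambda\epsilon^2,\lambda t\epsilon\}.
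\]
Finally, put $\epsilon_1=2\E\omega(Z)$. For $\epsilon\ge\epsilon_1$, \eqref{eq:small} gives $J\ge\epsilon/2$. So in all cases $J\ge\min\{2\lambda\epsilon^2,\tau\epsilon\}$ with $\tau=\min\{\lambda t,\eta_0/\epsilon_1,1/2\}$. Now apply Lemma~\ref{lem:reduce}(i).

\emph{Step 4: the upper bound.}
Let $p,q$ be optimal for $y$, with $\|y\|<\beta$ and $u^T(q-p)=1$. Take $\bar c=y-\epsilon u$ and $\hat c=y+\epsilon^2u$. Any $q'$ optimal for $\hat c$ has $y^Tq'\le y^Tq$, hence $u^Tq'\ge u^Tq$. Therefore
\[
g_{q'}(\bar c)\ge y^T(p-q')+\epsilon u^T(q'-p)\ge\epsilon .
\]
For small $\epsilon$, Lemma~\ref{lem:reduce}(ii) applies, and \eqref{eq:J} gives $J/\epsilon^2\to2u^TH(y)u$. The restriction $\|y\|<\beta$ does not change the infimum defining $\Lambda_{S,\beta}$, because $H$ is continuous and positive scaling preserves optimal faces. Together with Step 3, this proves the limit. \qed

\subsection{Proof of Theorem~\ref{thm:angle}}

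Take an $\epsilon$-bad pair, with $q$ a vertex, and put $\eta=\epsilon/\kappa_S$. By the definition of $\kappa_S$, some edge $a=q'-q$ has $\bar c^Ta\ge\eta$. If $\xi\in N_q$, then $q$ is also optimal for $\hat c+\xi$. Lemma~\ref{lem:diff}(i) gives
\[
B(\bar c+\xi)\ge G_\Delta(\hat c+\xi)\ge g_q(\bar c+\xi)\ge(\eta+a^T\xi)_+ .
\]
For $s\ge0$ define
\[
\zeta(s)=\frac1{\|a\|}\int_{N_q\cap\{a^T\xi=-s\}}\varphi,\qquad T(s)=\int_s^\infty\zeta .
\]
Since $a^T\xi\le0$ on $N_q$, rotation invariance gives $T(0)=\int_{N_q}\varphi\ge\gamma_0$. Since $N_q\cap a^\perp=N_a$, it also gives $\zeta(0)\ge\gamma_1\varphi_1(0)/D_S$, where $\varphi_1$ is the coordinate marginal of $\varphi$.

Marginals of log-concave functions are log-concave \cite{Pr}. So the even density $\varphi_1$ is largest at $0$. A density bounded by $b$ has variance at least $1/(12b^2)$, and hence $\varphi_1(0)\ge1/(\sqrt{12}M)$. The function $\zeta$ is log-concave as well, so $\zeta(0)\zeta(s+t)\le\zeta(s)\zeta(t)$ for $s,t\ge0$. Integrating in $t$ yields $\zeta(0)T(s)\le-T'(s)T(0)$ almost everywhere. Therefore $T(s)\le T(0)e^{-s\zeta(0)/T(0)}$.

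With $x=\eta\zeta(0)/T(0)$, we conclude that
\[
\frac{\cE_+(\hat c)}\alpha\ge\int_0^\eta(T(0)-T(s))\,ds
\ge\frac{T(0)^2}{\zeta(0)}(x-1+e^{-x})
\ge\frac1e\min\{\zeta(0)\eta^2,T(0)\eta\}.
\]
The last step holds because $(x-1+e^{-x})/x^2$ decreases, $(x-1+e^{-x})/x$ increases, and both equal $1/e$ at $x=1$. Finally, $e\sqrt{12}<10$ and $e<3$. \qed

\subsection{Derivations for the examples}

The quantities involved are unchanged by $S\mapsto-S$, so we take $K$ to be the stated polytope.

\emph{Example~\ref{ex:simplex}.}
Here $h(y)=\max_iy_i$ and $u^THu=\sum_{i<j}k_{ij}(u_i-u_j)^2$. In the definition of $\Lambda_{S,\beta}$ it suffices to consider vertices $p,q$. Adding a constant to all coordinates of $y$ leaves $H$ unchanged. So let $y_1=y_2=0\ge y_l$ for $l\ge3$, and let $u_1-u_2=1$. Since $k_{1l}=k_{2l}$,
\[
u^THu\ge k_{12}+\tfrac12\sum_{l\ge3}k_{1l}=\tfrac12(H_{11}-H_{12}),
\]
with equality at $u=(e_1-e_2)/2$. Let $\Phi$ be the standard normal distribution function. Differentiating $\partial_1F(y)=\int\phi_1(t-y_1)\prod_{l\ne1}\Phi(t-y_l)\,dt$ gives
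\[
H_{11}-H_{12}=\int\phi_1(t)\big(t\Phi(t)+\phi_1(t)\big)\prod_{l\ge3}\Phi(t-y_l)\,dt .
\]
As $t\Phi(t)+\phi_1(t)=\E(t+Z_1)_+>0$, this is smallest at $y=0$. Symmetry and the trace identity give $H(0)=\frac{\E\max_iZ_i}{d-1}(I-\mathbf1\mathbf1^T/d)$, which yields the formula for $\Lambda_{S,\beta}$.

Taking the trace in \eqref{eq:walls} gives $\binom d2\gamma_1/\sqrt\pi=\E\max_iZ_i\ge1/\sqrt\pi$. The explicit bound follows from Theorem~\ref{thm:angle} with $\gamma_1\ge2/d^2$, $\gamma_0=1/d$, $\kappa_S=1$ and $D_S=\sqrt2$.

\emph{Example~\ref{ex:zono}.}
A point $q$ optimal for $\hat c$ is a sum of optimal points of the segments. So $g_q(\bar c)=\sum_j\epsilon_j$, where $\epsilon_j$ is the gap on the $j$th segment. The quantity $J$ is also additive. Applying \eqref{eq:small} to each segment, of length $\ell_j$, gives
\[
J\ge\sum_j\E(\epsilon_j-\ell_j|Z_1|)_+\ge\E(\epsilon-\ell_S|Z_1|)_+\ge\tfrac13\min\{\epsilon^2/\ell_S,\epsilon\}.
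\]
For the last step, $\E(x-|Z_1|)_+$ exceeds $0.36$ at $x=1$, its ratio to $x^2$ decreases, and its ratio to $x$ increases.

For the upper bound, the choice $y=0$ shows that
\begin{equation}\label{eq:origin}
\Lambda_{S,\beta}\,\omega(u)^2\le u^TH(0)u\qquad\text{for all }u .
\end{equation}
Averaging over $u=Z$ and using $\tr H(0)=\frac12\E\omega(Z)$ gives $2\Lambda_{S,\beta}\le1/\E\omega(Z)=\sqrt{\pi/2}/\ell_S$.

\emph{Example~\ref{ex:path}.}
Here $h(y)=\max\{y_0,\sum_{i=1}^k\max(y_i,y_i')\}$. By \eqref{eq:origin}, $\Lambda_{S,\beta}\le H_{00}(0)=\E\phi_1(Y)$, where $Y$ is a sum of $k$ independent copies of $X=\max(Z_1,Z_2)$. Since $\E X>0$, some $t>0$ has $\E e^{-tX}<1$. Then $\E\phi_1(Y)\le e^{t^2/2}(\E e^{-tX})^k$.

\subsection{Proof of Theorem~\ref{thm:width}}

As in \cite{LG}, we integrate along lines parallel to $\Delta$ and use polar coordinates in the other directions. The gain comes from the estimates of the resulting integrals. Write $D=D_S$ and $k=\sqrt{d-1}$, and fix a unit vector $u$.

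\emph{Step 1: an integral formula.}
For $z\perp u$, let $\nu_z$ be the second derivative of the convex function $t\mapsto h(z+tu)$. It is a nonnegative measure of mass $\omega(u)$, and
\[
u^TH(y)u=\int_{u^\perp}\int\phi_d(z+tu-y)\,\nu_z(dt)\,dz .
\]
Let $\theta$ be uniform on the unit sphere of $u^\perp$. By homogeneity, $\nu_{r\theta}$ is the image of $\nu_\theta$ under $t\mapsto rt$. Pass to polar coordinates, use $r\sqrt{1+t^2}$ as the radial variable, and put $n=(\theta+tu)/\sqrt{1+t^2}$. This gives
\[
u^TH(y)u=\frac{e^{-\|y\|^2/2}}{\sqrt{2\pi}}\,
\E_\theta\int(1+t^2)^{-(d-1)/2}\,\E_\chi\big[e^{\chi n^Ty}\big]\,\nu_\theta(dt).
\]
By Jensen's inequality and $\E\chi\le k$,
\begin{equation}\label{eq:I}
u^TH(y)u\ge\frac{I(u)}{\sqrt{2\pi}}e^{-\|y\|^2/2-k\|y\|},\qquad
I(u):=\E_\theta\int(1+t^2)^{-(d-1)/2}\nu_\theta(dt),
\end{equation}
with equality at $y=0$.

\emph{Step 2: a bound on $I(u)$.}
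Let $\lambda>0$ and $\ell=\sqrt{1+\lambda^2}$. Then $(1+t^2)^{-(d-1)/2}\ge\ell^{-d}(\lambda-|t|)_+$. Also $\int(\lambda-|t|)_+\nu_\theta(dt)=G_{\lambda u}(\theta)$. Since $\omega$ is a norm,
\[
\frac{G_{\lambda u}(\theta)+G_{\lambda u}(-\theta)}2
=\frac{\omega(\theta+\lambda u)+\omega(\theta-\lambda u)}2-\omega(\theta)
\ge\max\{\ell d_S,\lambda\omega(u)\}-D .
\]
The choice $\ell=d/((d-1)\rho)$ gives $I(u)\ge D\rho^d(1-1/d)^{d-1}/d\ge D\rho^d/(ed)$. The choice $\lambda=2D/\omega(u)$ has $\ell\le\sqrt5D/\omega(u)$ and gives $I(u)\ge D(\omega(u)/(\sqrt5D))^d$. Taking weighted geometric means of the two bounds,
\begin{equation}\label{eq:Ibound}
I(u)\ge\frac{\rho^{d-2}\omega(u)^2}{5edD},\qquad I(u)\ge\frac{\rho^{d-1}\omega(u)}{\sqrt5\,ed}.
\end{equation}

\emph{Step 3: integration.}
Take an $\epsilon$-bad pair with $\|\bar c\|\le\beta$, and write $\Delta=ru$. By \eqref{eq:bad}, $r\ge\epsilon/\omega(u)$. Put $b=\beta+k\ge1$. For $s\ge0$ we have $e^{-bs-s^2/2}\ge(1-bs)_+$, because $\log(1-x)\le-x-x^2/2$ on $[0,1)$. Hence \eqref{eq:J} and \eqref{eq:I} give
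\begin{align*}
J&\ge\frac{I(u)}{\sqrt{2\pi}}e^{-\beta^2/2-\beta k}\int_0^\infty(2r-s)_+(1-bs)_+\,ds\\
&\ge\frac{I(u)}{\sqrt{2\pi}}e^{-\beta^2/2-\beta k}\,\frac{2r}3\min\{2r,1/b\}\\
&\ge\frac{4\rho^{d-2}}{15e\sqrt{2\pi}\,d}\,e^{-\beta^2/2-\beta k}\min\{\epsilon^2/D,\rho\epsilon/b\},
\end{align*}
where the last step uses \eqref{eq:Ibound}. Since $15e\sqrt{2\pi}/4<26$, Lemma~\ref{lem:reduce}(i) proves the bound.

\emph{Step 4: comparison.}
The ratio of this bound to \eqref{eq:LG} is at least
\[
\frac{4\sqrt{2\pi}e^{3/2}}{26d}\,(2\sqrt3)^{d-1}\,\frac{e^{\beta^2-\beta k}}{b}.
\]
With $x=\beta-k/2$ we have $\beta^2-\beta k=x^2-k^2/4$ and $be^{-x^2}=(x+3k/2)e^{-x^2}\le2k$. Because $2\sqrt3e^{-1/4}>2.69$, the ratio is at least $0.86\cdot2.69^{d-1}/(dk)$. This exceeds $1$ at $d=2$ and increases with $d$. \qed

\subsection{Tightness: proof of Proposition~\ref{prop:tight}}

(a) Fix a unit vector $u$. Let $K$ be the convex hull of the centered ball of radius $\rho_0$ and the unit ball of $u^\perp$. Then $D_S=2$, $d_S=\omega(u)=2\rho_0$ and $h(\theta+tu)=\max\{1,\rho_0\sqrt{1+t^2}\}$. The measure $\nu_\theta$ has mass $2\rho_0$ and is supported where $\sqrt{1+t^2}\ge1/\rho_0$. So $I(u)\le2\rho_0^d$, and
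\[
\frac{2u^TH(0)u}{\omega(u)^2}\le\frac{\rho_0^{d-2}}{\sqrt{2\pi}}<\frac{\rho_0^{d-2}}{D_S}.
\]
The widths, the diameter and $H(0)=\E[h(Z)(ZZ^T-I)]$ are continuous in the Hausdorff metric. The strict inequality therefore holds for nearby polytopes, with their own $\rho$ and $D_S$. Now apply \eqref{eq:origin}.

(b) Fix $\gamma'\in(0,1/2)$ with $\gamma'>\gamma$, and choose $d\ge4$ with $\gamma'(d-3)/(d-1)>\gamma$. Use coordinates $(z,t,s)\in\R^{d-2}\times\R\times\R$. For $b,r\in(0,1]$ let
\[
K=\conv\{(\pm e_i,0,0),\ (0,\pm b,0),\ (0,\pm r,-1)\},\qquad
h(z,t,s)=\max\{\|z\|_\infty,\,b|t|,\,r|t|-s\}.
\]
For fixed $r$, these polytopes are uniformly bounded and contain a common full-dimensional polytope. Both points $(0,\pm b,0)$ are optimal for $y=(0,0,\beta)$, so $\Lambda_{S,\beta}\le H_{tt}(y)/(4b^2)$. Moreover,
\[
H_{tt}(y)=\E[Z_t\,\partial_th(y+Z)]
\le b\,\E\big[|Z_t|;\ \|Z_z\|_\infty\le b|Z_t|\big]+r\,\E\big[|Z_t|;\ r|Z_t|-Z_s\ge\beta\big].
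\]
The first term is at most $b^{d-1}\E|Z_t|^{d-1}$. The event in the second term has probability at most $2e^{-\beta^2/(2+2r^2)}$. Fix $r$ with $1/(2+2r^2)>\gamma'$. H\"older's inequality then bounds the second term by $O(e^{-\gamma'\beta^2})$. The choice $b=e^{-\gamma'\beta^2/(d-1)}$ gives $\Lambda_{S,\beta}=O(e^{-\gamma'\beta^2(d-3)/(d-1)})$. \qed

\subsection{Proof of Theorem~\ref{thm:diam}}

Take $M=1$. The function $\Psi$ is convex and vanishes at $0$, so it is admissible in Lemma~\ref{lem:reduce}(i).

\emph{Lower bound.}
For an $\epsilon$-bad pair, write $Z=z+U\Delta$ with $z\perp\Delta$. Then $U\sim\mathcal N(0,s^2)$ is independent of $z$, where $s=1/\|\Delta\|$. Let $T_a(t)=(1-|t|/a)_+$, and let $\nu$ be the second derivative of $t\mapsto h(\hat c+z+t\Delta)$. Then
\[
\E_UG_\Delta(\hat c+z+U\Delta)=\int\E\,T_1(t-U)\,\nu(dt).
\]
The density of $U$ is at least $T_s/(\sqrt{2\pi}s)$. Put $\lambda=\max\{1,s\}$ and $\lambda'=\min\{1,s\}$. For $t,x\ge0$ we have $T_\lambda(t-x)\ge T_\lambda(t)T_{\lambda'}(x)$. So the convolution $T_1*T_s=T_\lambda*T_{\lambda'}$ is at least $\lambda'T_\lambda/3$. Since $\lambda\lambda'=s$ and $3\sqrt{2\pi}<8$,
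\[
\E\,T_1(t-U)\ge\frac{(\lambda-|t|)_+}{8\lambda^2}.
\]
Convexity gives $G_{\lambda\Delta}(\hat c)\ge\lambda G_\Delta(\hat c)\ge\lambda\epsilon$. Both parts of Lemma~\ref{lem:diff}, with $\omega(z)\le D\|z\|$, now give
\[
J\ge\frac{\E\,G_{\lambda\Delta}(\hat c+z)}{8\lambda^2}\ge\frac{\Psi(\lambda\epsilon)}{8\lambda^2}.
\]
If $\lambda=1$ we are done. Otherwise $\lambda\epsilon=\epsilon/\|\Delta\|\le D$ by \eqref{eq:bad}. The density $\zeta$ of $D\chi$ is nondecreasing on $[0,D\sqrt{d-2}]\supseteq[0,D]$. Hence so is $\Psi(x)/x^2=\int_0^1(1-t)\zeta(xt)\,dt$, and $\Psi(\lambda\epsilon)\ge\lambda^2\Psi(\epsilon)$. The same formula shows that $\Psi(x)$ has order $x^d$ near zero.

\emph{Upper bound.}
We use a flat version of the double cone in \cite[Example~B.1]{LG}. Let $h(z,t)=\max\{D\|z\|/2,b|t|\}$ on $\R^{d-1}\times\R$, where $0<b\le D/2$. Put $r=\epsilon/(2b)$, $\bar c=-re_d$ and $\hat c=te_d$ with $t>0$. The regret is $\epsilon$. Since $F$ is even, as $t\downarrow0$,
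\[
J\to2r\,\partial_dF(re_d)\le\epsilon\,\bbP(D\chi\le|\epsilon+2bZ_d|),
\]
where $\chi$ and $Z_d$ are independent. As $b\downarrow0$ the right side tends to $\epsilon\,\bbP(D\chi\le\epsilon)\le\Psi(2\epsilon)$. Apply Lemma~\ref{lem:reduce}(ii). \qed

\section{Proofs and technical details for Section~\ref{sec:strong}}

The substitution $w\mapsto A^{1/2}w$, $c\mapsto A^{-1/2}c$ preserves both losses, so let $A=I$. We first compare $K$ with inner and outer tangent balls. This is a classical device; see \cite[Theorem~12]{Jo} for the outer radius.

\begin{lemma}\label{lem:balls}
There are $R_-,R_+>0$ with $R_-/R_+=(\mu/L)^{3/2}$ such that, for all $y$ and all $c\ne0$,
\[
R_-(\|y\|-n^Ty)\le g_{v(c)}(y)\le R_+(\|y\|-n^Ty),\qquad n=c/\|c\| .
\]
\end{lemma}

\begin{proof}
Write $K=\{\tilde f\le r\}$ with $\tilde f(x)=f(-x)$, and put $r_0=r-\min f$. At $v=v(c)$ we have $\tilde f(v)=r$ and $\nabla\tilde f(v)=\gamma n$, where $\sqrt{2\mu r_0}\le\gamma\le\sqrt{2Lr_0}$. The quadratic upper bound on $\tilde f$ at $v$ shows that $K$ contains the ball with center $v-\gamma n/L$ and radius $\gamma/L$. The quadratic lower bound shows that $K$ lies in the ball with center $v-\gamma n/\mu$ and radius $\gamma/\mu$. Maximize $y^T(x-v)$ over the three sets, and take $R_-=\sqrt{2\mu r_0}/L$ and $R_+=\sqrt{2Lr_0}/\mu$.
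\end{proof}

The next lemma handles a cost together with its mirror image.

\begin{lemma}\label{lem:pair}
Let $c_1,c_2$ be nonzero vectors at angle $\vartheta$, with directions $n_1,n_2$ and sum $s\ne0$. Let $x\ne0$ make an angle $\theta$ with $s$. Put $u_1=x-c_2$ and $u_2=x-c_1$. Then
\[
\psi(x):=\sum_{i=1}^2(\|u_i\|-n_i^Tu_i)\ge\frac1{32}\cos^3(\vartheta/2)\,\|s\|\,(1-\cos\theta).
\]
\end{lemma}

\begin{proof}
Let $r_i=\|c_i\|$, and scale so that $r_1+r_2=1$. Put $b=\cos(\vartheta/2)$, which we may assume positive. Then $\|n_1+n_2\|=2b$ and $(n_1+n_2)^Ts=2b^2$, so $b\le\|s\|\le1$.

From $\|u_1\|\ge-n_2^Tu_1$ and $\|u_2\|\ge-n_1^Tu_2$ we get
\[
\psi(x)\ge(n_1+n_2)^T(s-2x)\ge2b^2-4b\|x\| .
\]
Thus $\psi(x)\ge b^2\ge b^3\|s\|$ whenever $\|x\|\le b/4$, including at $x=0$.

Now let $\|x\|\ge b/4$. In the exterior product, $x\wedge s=u_1\wedge c_1+u_2\wedge c_2$. Also
\[
\|u_i\wedge n_i\|^2=\|u_i\|^2-(n_i^Tu_i)^2\le2\|u_i\|(\|u_i\|-n_i^Tu_i).
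\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\|x\|^2\|s\|^2\sin^2\theta\le2\psi(x)\sum_ir_i^2\|u_i\|\le2\psi(x)(\|x\|+r_1r_2)\le\psi(x)(2\|x\|+\tfrac12).
\]
Hence $\psi(x)\ge b^2\|s\|^2\sin^2\theta/16$.

In both cases $\psi(x)\ge b^3\|s\|\sin^2\theta/16$. For $\theta\le\pi/2$ this suffices, since $\sin^2\theta\ge1-\cos\theta$. For $\theta>\pi/2$, the segment from $s$ to $x$ contains a point $x'\perp s$, possibly zero. The function $\psi$ is convex and nonnegative, and $\psi(s)=0$. So $\psi(x)\ge\psi(x')\ge b^3\|s\|/16$, and we finish with $1-\cos\theta\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $\cE(\hat c)\ge\epsilon$, which forces $\bar c\ne0$. We may assume $\hat c\ne0$. Indeed, the predictions $-t\bar c$ with $t>0$ have the largest possible regret, and $\cE_+$ is continuous as $t\downarrow0$. Let $\theta$ be the angle between $\hat c$ and $\bar c$. Lemma~\ref{lem:balls} gives
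\begin{equation}\label{eq:ball}
\epsilon\le R_+\|\bar c\|(1-\cos\theta),\qquad
B(c)\ge R_-\Big(\|c+2\Delta\|-\frac{c^T(c+2\Delta)}{\|c\|}\Big)\quad(c\ne0).
\end{equation}

(a) Apply Lemma~\ref{lem:pair} with $c_1=c$, $c_2=2\bar c-c$ and $x=2\hat c$, so that $u_i=c_i+2\Delta$ and $s=2\bar c$. If some $c_i$ is zero, use $B\ge0$ instead. By symmetry,
\[
\cE_+(\hat c)=\tfrac12\E[B(c_1)+B(c_2)]\ge\frac{R_-}{32}\E[\cos^3(\vartheta/2)]\,\|\bar c\|(1-\cos\theta).
\]
With \eqref{eq:ball}, this is the first inequality. If $\|c-\bar c\|<\|\bar c\|$, then $c_1^Tc_2>0$ and $\cos^3(\vartheta/2)\ge2^{-3/2}$. The second inequality follows from $32\cdot2^{3/2}<91$.

(b) Put $\xi=c-\bar c$, $n=\bar c/\|\bar c\|$ and $\varrho=\E[n^Tc/\|c\|]$. The function $F_0(y)=\E\|y+\xi\|$ is convex and radial, with $\nabla F_0(\bar c)=\varrho n$ and $\varrho\ge0$. For $y=\bar c+2\Delta$ it follows that $F_0(y)=F_0(\|y\|n)\ge F_0(\bar c)+\varrho(\|y\|-\|\bar c\|)$. Thus \eqref{eq:ball} gives
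\begin{equation}\label{eq:radial}
\cE_+(\hat c)\ge R_-\big(F_0(y)-F_0(\bar c)-\varrho n^T(y-\bar c)\big)\ge R_-\varrho(\|y\|-n^Ty).
\end{equation}
With $\hat n=\hat c/\|\hat c\|$,
\[
\|y\|-n^Ty\ge(\hat n-n)^T(2\hat c-\bar c)=(2\|\hat c\|+\|\bar c\|)(1-\cos\theta)\ge\epsilon/R_+ .
\]
So $\cE_+(\hat c)\ge(\mu/L)^{3/2}\varrho\epsilon$.

To estimate $\varrho$, scale so that $\|\bar c\|=1$. By rotation invariance we may average $n^T(n+\xi)/\|n+\xi\|$ over all unit vectors $n$. Let $Y$ be uniform in the unit ball and independent of $\xi$. The divergence theorem and Jensen's inequality give
\begin{equation}\label{eq:div}
\varrho=\frac{d-1}d\,\E\frac1{\|Y+\xi\|}\ge\frac{d-1}d\,\E\frac1{\sqrt{1+\|\xi\|^2}} .
\end{equation}
On $\cP_{\beta,A}$ the last expectation is at least $(1+\beta^2)^{-1/2}$, again by Jensen's inequality. On $\cP_{\alpha,\beta,A}$ it is at least $\alpha(1+\beta^2)^{-1/2}$, by restriction to the event $\|\xi\|\le\beta$.

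(c) When $\mu=L$, the set $K$ is a ball of radius $R=R_-=R_+$, and the first inequality in \eqref{eq:radial} is an equality. Take $\|\bar c\|=\epsilon/(2R)$ and $\hat c=-t\bar c$ with $t>0$. The regret is $\epsilon$. As $t\downarrow0$ we have $y\to-\bar c$, so $\cE_+(\hat c)\to2R\varrho\|\bar c\|=\varrho\epsilon$. Choose a radial noise density supported where $\beta'\le\|\xi\|/\|\bar c\|\le\beta$, with $1<\beta'<\beta$. The identity in \eqref{eq:div} gives $\varrho\le(d-1)/(d(\beta'-1))$. Let $\beta'\uparrow\beta$.
\end{proof}

\end{document}
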